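# The position given the noise: conditional densities for sticky reflected SDEs with boundary diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aurell and Djehiche model pedestrians by a sticky reflected stochastic differential equation (SDE) with boundary diffusion, which they solve in the weak sense. This paper asks how much of a pedestrian's position is determined by the driving Brownian motion. At a flat wall and without drift, all coordinates but one are determined. We show that curvature changes the answer. Consider a bounded smooth domain in $\mathbb R^d$, $d\ge2$, and a bounded drift that is Lipschitz in space and $1/2$-Hölder in time, separately in the interior and on the wall. On the event that the path has earlier touched a wall point of nonzero Gauss curvature, the position at a fixed time has, given the whole noise, a density with respect to volume plus surface measure. A jump of the tangential drift at the wall can replace one missing principal curvature. For analytic walls, the conditional law is therefore a point mass until the first contact and has a density afterwards. The mechanism is an explicit $1/2$-stable limit on the scale $t^2$, which holds conditionally on the noise. For planar domains and zero drift we find the exact Lebesgue decomposition of the conditional law.

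## 1 Introduction

Suppose that a group of pedestrians start at one point, follow one strategy and receive the same random impulses. If the walls reflect them instantaneously, they never part, since the reflected equation has a pathwise unique solution [15]. If the walls are sticky, the impulses do not decide when a pedestrian lets go of a wall, and the group can split. The undecided motion is normal to the wall, so one may expect the group to be drawn out along a curve. At a flat wall without drift this is what happens. We will see that in a ball the group acquires a density in all $d$ dimensions as soon as it has touched the wall.

### 1.1 Sticky walls in pedestrian crowd models

Let $\mathcal D\subset\mathbb R^d$ have boundary $\Gamma$, outward normal $n$, tangential projection $\pi=I-nn^*$ and mean curvature $\kappa=\operatorname{div}_\Gamma n$. Fix a stickiness $\gamma>0$ and put $\theta=1/(2\gamma)$. The sticky reflected SDE with boundary diffusion is

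$$dX_t=\big(a(X_t)+b(t,X_t)\big)dt+\sigma(X_t)\,dB_t,\qquad a=-1_\Gamma\big(\theta+\tfrac\kappa2\big)n,\quad \sigma=1_{\mathcal D}I+1_\Gamma\pi, \tag{1}$$

where $b$ is tangential on $\Gamma$. Grothaus and Voßhall [8] constructed this process. Aurell and Djehiche [1] proposed it as a crowd model, with $b$ produced by a control and a mean field. In their corridor example the speed on the wall differs from the speed next to it.

Referring to the one-dimensional theory, [1] states that there is no strong solution and formulates the control problem weakly. This leaves open what the conditional law

$$K_t:=\mathbb P(X_t\in\cdot\mid B)$$

looks like.

### 1.2 Sticky diffusions and their driving noise

On the half-line, the equation $dR_t=1_{\{R_t>0\}}dW_t+\theta1_{\{R_t=0\}}dt$ has no strong solution [4, 6, 19]; see also [2]. Warren [19] computed the conditional law, and Hajri, Caglar and Arnaudon [10] rederived it from every starting point $r\ge0$. Until $r+W$ reaches $0$, we have $R_t=r+W_t$. Afterwards, given $W$, the variable $R_t$ has the law of

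$$\big(W_t-\min_{s\le t}W_s-\gamma\,\mathbf e\big)^+, \tag{2}$$

with $\mathbf e$ an independent standard exponential variable. The missing randomness is described in [21].

In a half-space with $b=0$, the tangential coordinates of (1) follow those of $B$. Hence $K_t$ is carried by a normal segment, whatever the dimension. In general, conditional laws given the noise are the statistical solutions of Le Jan and Raimond [14], who express them as Wiener chaos series. We know of no earlier result on their absolute continuity for (1) with a curved wall or with a jump in the tangential drift.

### 1.3 Synopsis

Let $S=\nabla_\Gamma n$ be the shape operator, viewed as a symmetric $d\times d$ matrix with $Sn=0$. Write $b=1_{\mathcal D}b_{\mathcal D}+1_\Gamma b_\Gamma$, and call

$$v(t,y):=\pi(y)b_{\mathcal D}(t,y)-b_\Gamma(t,y),\qquad y\in\Gamma,$$

the *slip*. The relevant part of the wall is the relatively open set

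$$G:=\big\{(t,y)\in[0,\infty)\times\Gamma:\ \operatorname{Range}S(y)+\mathbb R\,v(t,y)=T_y\Gamma\big\}. \tag{3}$$

It contains $[0,\infty)\times\Gamma_*$, where $\Gamma_*$ is the set of points of nonzero Gauss curvature, that is, where $S$ has rank $d-1$.

The heuristic picture is as follows. In a short time $\varepsilon$, a pedestrian who starts on the wall makes excursions of height about $\varepsilon$ and duration about $\varepsilon^2$. We compare her with a companion who receives the same noise but never leaves the wall. During such an excursion the curvature and the slip each shift her along the wall by about $\varepsilon^2$ relative to the companion, and the shift remains when she returns. Two pedestrians who are conditionally independent given the noise are rarely away from the wall together. Their shifts are therefore almost independent, which means that the noise says almost nothing about either shift.

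### 1.4 Paper contribution and outline

All results assume a bounded smooth domain and a drift with the regularity stated in Section 2.

- Theorem 1 identifies the conditional law of the rescaled shift in the limit $\varepsilon\to0$, with a rate.
- Theorem 2 is the main result. On the event that $(s,X_s)$ has visited $G$ before time $t$, the conditional law of $X_t$ has a density. The expected singular mass of $K_t$ decays exponentially.
- Theorem 3 treats $d=2$, $b=0$ completely. The absolutely continuous part of $K_t$ comes exactly from the paths that have met two non-parallel normals.

Several tools are borrowed. Coupling two solutions through noises whose correlation tends to one goes back to Tsirelson [18]. See Warren [20] for couplings of sticky Brownian motions and [9] for star graphs. Deriving a density from an approximation over a short final time interval is the idea of Fournier and Printems [7], developed by Debussche and Romito [5]. There the smoothing comes from the driving noise, which in our problem is held fixed. Lemma 5 uses the time reversal behind the Lyons–Zheng decomposition [16] and the reconstruction of the noise from the path in [14].

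Section 2 collects background material. Section 3 proves the stable limit. Section 4 proves the density theorems and interprets $K_t$ through a particle system. Section 5 treats the ball and the corridor of [1].

## 2 Preliminaries

The following assumptions hold throughout.

**Assumption 1.** $\mathcal D\subset\mathbb R^d$, $d\ge2$, is bounded, open and connected, with $C^\infty$ boundary.

**Assumption 2.** The fields $b_{\mathcal D}:[0,\infty)\times\bar{\mathcal D}\to\mathbb R^d$ and $b_\Gamma:[0,\infty)\times\Gamma\to\mathbb R^d$ are bounded, uniformly Lipschitz in space and uniformly $1/2$-Hölder in time. The field $b_\Gamma$ is tangential.

Assumption 2 covers the mean-field equation of [1] under a feedback control, if the resulting drift is a Lipschitz function of $(t,X_t,\mathbb E[r(X_t)])$ on $\mathcal D$ and on $\Gamma$, with $r$ Lipschitz. Indeed, $t\mapsto\mathbb E[r(X_t)]$ is deterministic and $1/2$-Hölder.

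Let $\mu$ be Lebesgue measure on $\mathcal D$ plus $\gamma$ times surface measure on $\Gamma$. Wiener measure is denoted by $\mathbb W$. Unless stated otherwise, $X_0=x\in\bar{\mathcal D}$ is deterministic. The letter $C$ and the bounds $O(\cdot)$ involve deterministic constants that may change from line to line.

### 2.1 Weak solutions and conditional laws

We use the following known facts.

**(W1)** For $b=0$ and every initial law, (1) has a $\bar{\mathcal D}$-valued weak solution. It is unique in law and reversible with respect to $\mu$. See [8] and [1, Sect. 3]. Uniqueness also follows from [11, Thm. IV.7.2] in boundary coordinates.

**(W2)** Since $b=\sigma b$ is bounded, Girsanov's theorem extends existence and uniqueness in law to general $b$. By [3], the joint law of $(X,B)$ is unique as well. We denote it by $\mathbb Q_{s,x}$ when the equation starts from $x$ at time $s$.

**(W3)** Well-posedness has its usual consequences. The pair $(X,B)$ is strong Markov with measurable transition laws $\mathbb Q_{s,x}$. Every square-integrable functional of $(X,B)$ is a constant plus an Itô integral against $B$ [12, Thm. III.4.29].

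For an event $\mathcal E\in\mathcal F_t$, put $K_t^{\mathcal E}=\mathbb P(\{X_t\in\cdot\}\cap\mathcal E\mid B)$. This measure depends only on $B_{[0,t]}$.

**Definition 1.** The event $\mathcal E$ is *diffuse at $t$* if $K_t^{\mathcal E}\ll\mu$ almost surely. Equivalently, the law of $(B_{[0,t]},X_t)$ restricted to $\mathcal E$ is absolutely continuous with respect to $\mathbb W\otimes\mu$.

Subevents and countable unions of diffuse events are diffuse.

### 2.2 Boundary coordinates

Let $\rho$ be the distance to $\Gamma$ and $p$ the nearest point projection. Both are smooth on $\{\rho\le2r_0\}\subset\bar{\mathcal D}$ for a small $r_0>0$, with

$$\nabla\rho=-n(p),\qquad Dp=(I-\rho S(p))^{-1}\pi(p).$$

Since $p$ is constant along normals, $\Delta p=\Delta_\Gamma p=-\kappa n$ on $\Gamma$. The generator of (1) on $\Gamma$ is $\frac12\Delta_\Gamma-\theta\partial_n+b_\Gamma\cdot\nabla$.

Write $\rho_t=\rho(X_t)$, $P_t=p(X_t)$ and $w=b_\Gamma-\frac12\kappa n$. While $\rho_t<2r_0$, Itô's formula gives

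$$d\rho_t=1_{\{\rho_t>0\}}\big(-n(P_t)\cdot dB_t+O(1)\,dt\big)+\theta1_{\{\rho_t=0\}}dt, \tag{4}$$

$$dP_t=\big(\pi(P_t)+\rho_tS(P_t)+O(\rho_t^2)\big)dB_t+\big(w(t,P_t)+1_{\{\rho_t>0\}}v(t,P_t)+O(\rho_t)\big)dt. \tag{5}$$

We call $t$ a *wall time* if $X_t\in\Gamma$.

**Lemma 1.**

1. For $T>0$ and $0<\delta\le r_0$, we have $\mathbb E\int_0^T1_{\{0<\rho_t\le\delta\}}dt\le C(1+T)\delta$.
2. Almost surely, every relatively open subset of $[0,\infty)$ that contains a wall time contains a set of wall times of positive measure.
3. Almost surely, $X$ spends zero time in a given subset of $\Gamma$ of zero surface measure.

*Proof.* Define $f$ by $f(0)=0$ and $f'(r)=(2\delta-r)_+^2/\delta$. Then $0\le f\le3\delta^2$, $0\le f'\le4\delta$ and $f''\le-2\cdot1_{[0,\delta]}$. Itô's formula for $f(\rho_t)$ gives the first claim.

For rational $q\ge0$, let $T_q$ be the first wall time in $[q,\infty)$. Suppose that $X$ spends no time on $\Gamma$ during some $[T_q,T_q+\eta]$. By (4), just after $T_q$ the process $\rho$ is then a Brownian motion started at $0$ plus $O(t-T_q)$. Since $\rho\ge0$, the law of the iterated logarithm shows that this has probability zero. Every relatively open set containing a wall time contains some $T_q$, and the second claim follows.

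In a chart of $\Gamma$, $P$ is an Itô process with bounded coefficients and uniformly nondegenerate covariance. The third claim follows from Krylov's estimate [13, Ch. 2]. ∎

## 3 Separation from the boundary diffusion

In this section $X$ starts from $y\in\Gamma$ at time $s$. We shift time so that $s=0$. No constant depends on $(s,y)$. Put $S_0=S(y)$ and $v_0=v(0,y)$. The companion who stays on the wall is the $\Gamma$-valued strong solution of

$$dY_t=\pi(Y_t)\,dB_t+w(t,Y_t)\,dt,\qquad Y_0=y.$$

It is a function of $B$. We study the rescaled shift

$$\xi_\varepsilon:=\varepsilon^{-2}(X_\varepsilon-Y_\varepsilon).$$

Let $\Gamma_{\!E}$ denote Euler's gamma function. For $\alpha>0$ and $\lambda\in\mathbb R$, define

$$\Psi(\alpha,\lambda)=2\sqrt\alpha\;\frac{\Gamma_{\!E}\big(\frac34-\frac{i\lambda}{2\alpha}\big)}{\Gamma_{\!E}\big(\frac14-\frac{i\lambda}{2\alpha}\big)},\qquad \Psi(0,\lambda)=\sqrt{-2i\lambda},$$

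with the principal square root.

**Lemma 2.** For $\alpha\ge0$ and $\lambda\in\mathbb R$ there is a smooth $F:[0,\infty)\to\mathbb C$ with

$$F''=(\alpha^2r^2-2i\lambda)F,\qquad F(0)=1,\qquad F'(0)=-\Psi(\alpha,\lambda),\qquad |F|\le1. \tag{6}$$

Moreover, $\Psi$ is continuous and

$$C^{-1}(\alpha+|\lambda|)^{1/2}\le\operatorname{Re}\Psi\le|\Psi|\le C(\alpha+|\lambda|)^{1/2}. \tag{7}$$

*Proof.* For $\alpha=0$ take $F(r)=e^{-r\Psi}$. For $\alpha>0$ take $F(r)=D_\nu(\sqrt{2\alpha}\,r)/D_\nu(0)$, where $D_\nu$ is the parabolic cylinder function and $\nu=-\frac12+i\lambda/\alpha$. Weber's equation and the values of $D_\nu(0)$ and $D_\nu'(0)$ [17, Ch. 12] give the first three relations in (6).

If $(\alpha,\lambda)\ne0$, then $F(r)\to0$ as $r\to\infty$, and

$$(|F|^2)''=2|F'|^2+2\alpha^2r^2|F|^2\ge0.$$

So $|F|^2$ is nonincreasing and has negative derivative at $0$. This gives $|F|\le1$ and $\operatorname{Re}\Psi>0$.

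The function $\Psi$ is homogeneous of degree $1/2$. It is continuous at $\alpha=0$ because $\Gamma_{\!E}(z+\frac34)/\Gamma_{\!E}(z+\frac14)\sim z^{1/2}$ as $z\to\pm i\infty$. Now (7) follows by compactness. ∎

For small $\varepsilon>0$, set $H=\varepsilon^{-1/16}$, $\delta=H\varepsilon$ and

$$\zeta=\varepsilon\wedge\inf\{t:\rho_t\ge\delta\text{ or }|X_t-y|\ge\varepsilon^{1/4}\},$$

$$A=\int_0^\zeta1_{\{\rho_t>0\}}dt,\qquad Z_t=S_0\int_0^t\rho_u\,dB_u+v_0\int_0^t1_{\{\rho_u>0\}}du.$$

**Lemma 3.** For small $\varepsilon$,

$$\mathbb EA\le C\delta\varepsilon,\qquad \mathbb P(\zeta<\varepsilon\text{ or }\rho_\zeta>0)\le C/H,\qquad \mathbb E|P_\zeta-Y_\zeta-Z_\zeta|^2\le C\delta^3\varepsilon^{3/2}.$$

*Proof.* By (4), $\mathbb E\rho_\zeta\le C\varepsilon$. Itô's formula for $\rho^2$ gives

$$\tfrac12A\le\rho_\zeta^2+2\int_0^\zeta\rho_t\,n(P_t)\cdot dB_t.$$

Since $\rho\le\delta$ up to time $\zeta$, it follows that $\mathbb EA\le C\delta\varepsilon$ and

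$$\mathbb EA^2\le C(\delta^3\,\mathbb E\rho_\zeta+\delta^2\,\mathbb EA)\le C\delta^3\varepsilon.$$

In particular, $\mathbb E|Z_{t\wedge\zeta}|^2\le C\delta^3\varepsilon$ for all $t$.

Markov's inequality gives $\mathbb P(\rho_\zeta=\delta)\le C/H$ and $\mathbb P(|X_\zeta-y|=\varepsilon^{1/4})\le C\varepsilon^{1/2}$. Next, for $\eta>0$ let $u(t,r)=\operatorname{erf}\big(r/\sqrt{2(\varepsilon+\eta-t)}\big)$. It satisfies

$$\partial_tu+\tfrac12\partial_r^2u=0,\qquad u(t,0)=0,\qquad 0\le\partial_ru\le(\varepsilon-t)^{-1/2}.$$

Hence $\mathbb Eu(\zeta,\rho_\zeta)\le C\varepsilon^{1/2}$ by (4). Letting $\eta\downarrow0$ yields $\mathbb P(\zeta=\varepsilon,\ \rho_\varepsilon>0)\le C\varepsilon^{1/2}$. This proves the second bound.

Finally, let $R=P-Y-Z$. Up to time $\zeta$ we have $S(P_t)=S_0+O(\varepsilon^{1/4})$, $v(t,P_t)=v_0+O(\varepsilon^{1/4})$ and $\rho_t\le\varepsilon^{1/4}$. Thus (5) gives

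$$dR_t=O\big(|R_t|+|Z_t|+\varepsilon^{1/4}\rho_t\big)dB_t+O\big(|R_t|+|Z_t|+\varepsilon^{1/4}1_{\{\rho_t>0\}}\big)dt.$$

For $t\le\varepsilon$, the moment bounds above imply

$$\mathbb E|R_{t\wedge\zeta}|^2\le C\int_0^t\mathbb E|R_{u\wedge\zeta}|^2du+C\delta^3\varepsilon^{3/2}.$$

Grönwall's lemma concludes the proof. ∎

The next lemma says that two pedestrians are rarely away from the wall together. The hypothesis $c<1$ is used only to justify a passage to the limit, so the bound is uniform in $c$.

**Lemma 4.** Let $\frac12\le c<1$. Let $X$ and $X'$ solve (1) from $y$ in a common filtration, driven by Brownian motions with $\langle B^i,B'^j\rangle_t=c\,t\,1_{\{i=j\}}$. Primes denote the quantities attached to $X'$. Then, for small $\varepsilon$ and uniformly in $c$,

$$\mathbb E\int_0^{\zeta\wedge\zeta'}1_{\{\rho_t\rho'_t>0\}}dt\le C\delta^2\varepsilon.$$

*Proof.* Put $T=\zeta\wedge\zeta'$ and $I_t=1_{\{\rho_t\rho_t'>0\}}$. Up to time $T$ we have $d\langle\rho,\rho'\rangle_t=I_tc_t\,dt$, where $c_t=c\,n(P_t)\cdot n(P_t')\in[\frac13,c]$. When $I_t=1$, the second-order part of Itô's formula for $(\rho,\rho')$ is

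$$\mathcal A_t=\tfrac12\partial_r^2+\tfrac12\partial_{r'}^2+c_t\,\partial_r\partial_{r'}.$$

Let $h(r,r')=rr'/(r+r')$, with $h(0,0)=0$. In the open quadrant $h$ is concave, its partial derivatives lie in $[0,1]$, and

$$\mathcal A_th=-\frac{r^2+r'^2-2c_trr'}{(r+r')^3}\le-\frac{1-c}{2(r+r')}.$$

Apply Itô's formula to $h(\rho+\eta,\rho'+\eta)\ge0$ and let $\eta\downarrow0$. This gives

$$\mathbb E\int_0^T\frac{I_t}{\rho_t+\rho_t'}\,dt\le\frac{C\varepsilon}{1-c}<\infty. \tag{8}$$

Now let $h_\eta(r,r')=rr'/(r+r'+\eta)$. This function is smooth on the closed quadrant and concave in each variable. Its partial derivatives lie in $[0,1]$ and vanish at the origin. Moreover,

$$\mathcal A_th_\eta=\frac{-r^2-r'^2-\eta(r+r')+c_t\big(2rr'+\eta(r+r'+\eta)\big)}{(r+r'+\eta)^3}\le\frac{\eta^2}{(r+r'+\eta)^3}.$$

Times at which $\rho_t=\rho'_t=0$ contribute nothing to the drift of $h_\eta(\rho,\rho')$. Therefore

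$$\mathbb Eh_\eta(\rho_T,\rho_T')\le C\,\mathbb E[A+A']+\mathbb E\int_0^T\frac{I_t\,\eta^2}{(\rho_t+\rho_t'+\eta)^3}\,dt.$$

The last integrand tends to zero as $\eta\downarrow0$ and is dominated by the integrand in (8). By Lemma 3, we obtain $\mathbb Eh(\rho_T,\rho_T')\le C\delta\varepsilon$.

Finally, the drift of $\rho\rho'$ is at least $I_t(c_t-C\delta)\ge I_t/4$, while $\rho_T\rho_T'\le2\delta\,h(\rho_T,\rho_T')$. The claim follows. ∎

We can now identify the conditional law of the shift.

**Theorem 1.** Let $\varphi_{s,y}(k)=\exp\big(-\theta\,\Psi(|S(y)k|,\ v(s,y)\cdot k)\big)$. For all $s\ge0$, $y\in\Gamma$, $k\in\mathbb R^d$ and $0<\varepsilon\le1$, under $\mathbb Q_{s,y}$,

$$\mathbb E\Big|\mathbb E\big[e^{ik\cdot\xi_\varepsilon}\,\big|\,B\big]-\varphi_{s,y}(k)\Big|^2\le C(1+|k|)^2\varepsilon^{1/16}. \tag{9}$$

In particular, as $\varepsilon\downarrow0$, the conditional law of $\xi_\varepsilon$ given $B$ converges weakly, in probability, to a deterministic and possibly degenerate strictly $1/2$-stable law on $T_y\Gamma$.

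*Proof.* We may take $\varepsilon$ small. Write $\langle k\rangle=1+|k|$, $\alpha=|S_0k|$, $\lambda=v_0\cdot k$ and $\varphi=\varphi_{s,y}(k)$, and take $F$ from Lemma 2. On $[0,H+1]$ we have $|F|\le1$ and $|F''|\le C\langle k\rangle^2H^2$. Taylor's formula with step $1/(\langle k\rangle H)$ then gives $|F'|\le C\langle k\rangle H$ on $[0,H]$. Define

$$U_t=\exp\big(i\varepsilon^{-2}k\cdot Z_t-\theta(1-t/\varepsilon)\Psi\big)\,F(\rho_t/\varepsilon),\qquad t\le\zeta.$$

Then $|U_t|\le1$ and $U_0=\varphi$.

We compute the drift of $U$, omitting the exponential factor, whose modulus is at most one. On $\{\rho_t=0\}$ the drift is $\theta\varepsilon^{-1}(F'(0)+\Psi)=0$. On $\{\rho_t>0\}$, with $r=\rho_t/\varepsilon$, it is

$$\varepsilon^{-2}\big(\tfrac12F''+i\lambda F-\tfrac12\alpha^2r^2F\big)-i\varepsilon^{-2}rF'\,(S_0k)\cdot n(P_t)+\varepsilon^{-1}\big(O(1)F'+\theta\Psi F\big).$$

The first term vanishes by (6). Since $S_0n(y)=0$, we have $|(S_0k)\cdot n(P_t)|\le C|k|\varepsilon^{1/4}$. Consequently,

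$$dU_t=1_{\{\rho_t>0\}}\Big(O\big(\langle k\rangle^2H^2\varepsilon^{-7/4}\big)dt+O\big(\langle k\rangle H\varepsilon^{-1}\big)\cdot dB_t\Big). \tag{10}$$

Take jointly Gaussian Brownian motions $B,B'$ with correlation $c\in[\frac12,1)$. Given $(B,B')$, sample $X$ and $X'$ independently from the conditional law of the solution given $B$ and given $B'$, respectively. These conditional laws are non-anticipating. As in the Yamada–Watanabe construction, $X$ and $X'$ are therefore solutions in the joint filtration. The product rule, (10) and Lemmas 3 and 4 give

$$\Big|\mathbb E\big[(U_\zeta-\varphi)\overline{(U'_{\zeta'}-\varphi)}\big]\Big|\le C\langle k\rangle^2H^2\big(\varepsilon^{-7/4}\delta\varepsilon+\varepsilon^{-2}\delta^2\varepsilon\big)\le C\langle k\rangle^2\varepsilon^{1/16}.$$

Let $g(B)=\mathbb E[U_\zeta-\varphi\mid B]$, with Wiener chaos components $g_j$. The expectation on the left equals

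$$\mathbb E\big[g(B)\overline{g(B')}\big]=\sum_jc^j\,\mathbb E|g_j|^2.$$

Letting $c\uparrow1$, we obtain $\mathbb E|g(B)|^2\le C\langle k\rangle^2\varepsilon^{1/16}$.

On $\{\zeta=\varepsilon,\ \rho_\varepsilon=0\}$ we have $X_\varepsilon=P_\varepsilon$ and $U_\zeta=\exp(i\varepsilon^{-2}k\cdot Z_\varepsilon)$. By Lemma 3,

$$\mathbb E|e^{ik\cdot\xi_\varepsilon}-U_\zeta|^2\le C/H+C|k|^2H^3\varepsilon^{1/2}\le C\langle k\rangle^2\varepsilon^{1/16}.$$

This proves (9). The last assertion follows from Lévy's continuity theorem and the homogeneity of $\Psi$, since $\varphi_{s,y}(k)$ depends only on $\pi(y)k$. ∎

## 4 Densities given the noise

### 4.1 Creation and persistence of a density

We first show that a density, once present, is never lost.

**Lemma 5.** If $\mathcal E\in\mathcal F_s$ is diffuse at $s$, then it is diffuse at every $t>s$. Consequently, let $\mathcal E_s\in\mathcal F_s$ be a jointly measurable family of events, with $\mathcal E_s$ diffuse at $s$ for almost every $s<t$. Then $\{\int_0^t1_{\mathcal E_s}ds>0\}$ is diffuse at $t$.

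*Proof.* Let $\bar\mu$ be $\mu$ normalized to mass one, and put $T=t-s$. We first show that

$$\text{under }\textstyle\int\mathbb Q_{s,x}\,\bar\mu(dx),\text{ the joint law of the noise and the final position is equivalent to }\mathbb W\otimes\mu. \tag{11}$$

Let $X$ be the stationary solution on $[0,T]$ with $b=0$, under a probability $\mathbb P^0$. Let $W$ be an independent Brownian motion, and put

$$M_u(X)=X_u-X_0-\int_0^ua(X_r)\,dr,\qquad M^\perp_u=\int_0^u(I-\sigma(X_r))\,dW_r.$$

Since $\sigma$ is an orthogonal projection, $B=M(X)+M^\perp$ is a Brownian motion that drives $X$. Given $X$, the process $M^\perp$ is centered Gaussian with independent increments and covariance $\int_0^u(I-\sigma(X_r))dr$.

Let $\hat X_u=X_{T-u}$ and $B_u^*=M_u(\hat X)+M^\perp_{T-u}-M^\perp_T$. By reversibility and the description of $M^\perp$, the pair $(\hat X,B^*)$ has the law of $(X,B)$.

Put $B_u^b=B_u-\int_0^ub(s+r,X_r)dr$. A direct computation gives

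$$B^b_{T-u}-B^b_T=B_u^*+\int_0^u\big(2a(\hat X_r)+b(t-r,\hat X_r)\big)dr. \tag{12}$$

We now apply Girsanov's theorem twice. In forward time, it gives a measure equivalent to $\mathbb P^0$ under which $(X,B^b)$ has law $\int\mathbb Q_{s,x}\,\bar\mu(dx)$. In the filtration of $(\hat X,B^*)$, the drift in (12) is bounded and adapted. So there is another equivalent measure under which (12) is a Brownian motion independent of $\hat X_0=X_T$, and $X_T$ still has law $\bar\mu$. Under this measure $(B^b,X_T)$ has law $\mathbb W\otimes\bar\mu$. This proves (11).

Return to the original solution. Let $\mathcal N$ be a $\mathbb W\otimes\mu$-null set of values of $(B_{[0,t]},X_t)$. By the Markov property,

$$\mathbb P\big((B_{[0,t]},X_t)\in\mathcal N\mid\mathcal F_s\big)=f(B_{[0,s]},X_s),$$

where $f(\omega,x)$ is the $\mathbb Q_{s,x}$-probability of the section of $\mathcal N$ at the initial piece $\omega$. By (11) and Fubini's theorem, $f=0$ almost everywhere for $\mathbb W\otimes\mu$. If $\mathcal E$ is diffuse at $s$, then $\mathbb E[1_{\mathcal E}f(B_{[0,s]},X_s)]=0$, so $\mathcal E$ is diffuse at $t$.

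For the last assertion, integration over $s$ gives $\mathbb E\big[1_{\mathcal N}(B_{[0,t]},X_t)\int_0^t1_{\mathcal E_s}ds\big]=0$. ∎

A weak limit on a single scale cannot produce a density. The rate in (9) allows us to use Theorem 1 on all dyadic scales and sum the errors.

**Proposition 1.** For almost every $t>0$, the event $\{(t,X_t)\in G\}$ is diffuse at $t$.

*Proof.* Fix $(t_0,y_0)\in G$ with $t_0>0$. Let $\Pi=\pi(y_0)$, and identify $T_{y_0}\Gamma$ with $\mathbb R^{d-1}$. By (3), we can choose an open interval $I\subset(0,\infty)$ containing $t_0$ and a neighborhood $V$ of $y_0$ in $\Gamma$ such that $\Pi|_V$ is a chart and

$$|S(y)k|+|v(s,y)\cdot k|\ge|k|/C,\qquad s\in I,\ y\in V,\ k\in T_{y_0}\Gamma. \tag{13}$$

Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz and equal to $1$ near $y_0$, with $\Gamma\cap\operatorname{supp}\chi\subset V$. Put $\psi=\chi1_\Gamma$ and

$$\nu_t=\mathbb E\big[\psi(X_t)1_{\{\Pi X_t\in\cdot\}}\,\big|\,B\big].$$

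By a countable covering of $G\cap\{t>0\}$, it suffices to show that $\nu_t$ is almost surely absolutely continuous for almost every $t$ in a given compact interval $J\subset I$. Constants may depend on these choices.

Let $g$ be a Schwartz function on $\mathbb R^{d-1}$ with $\hat g=1$ on $\{|k|\le1\}$ and $\hat g=0$ on $\{|k|\ge2\}$. Put $g_L=L^{d-1}g(L\,\cdot)$ and $q_L=g_{2L}-g_L$. Then $\|q_L\|_1\le C$, and $\hat q_L$ is supported in $\{L\le|k|\le4L\}$.

*One scale.* Let $L=\varepsilon^{-1/(64d)}$. For $(s,y)\in I\times V$, let $m$ be the conditional law of $\Pi\xi_\varepsilon$ given $B$ under $\mathbb Q_{s,y}$. Plancherel's theorem, (7), (9) and (13) give

$$\mathbb E\|m*q_L\|_2^2\le CL^{d-1}\big(e^{-\sqrt L/C}+L^2\varepsilon^{1/16}\big).$$

The usual tail bound in terms of characteristic functions, together with (7) and (9), gives

$$\mathbb E\,m(|z|>L)\le C\sup_{|k|\le C/L}\big|1-\mathbb Ee^{ik\cdot\xi_\varepsilon}\big|\le C\big(L^{-1/2}+\varepsilon^{1/32}\big).$$

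Splitting the integral at $|z|=2L$ and using the Cauchy–Schwarz inequality on the inner part,

$$\|m*q_L\|_1\le CL^{(d-1)/2}\|m*q_L\|_2+C\,m(|z|>L)+\int_{|z|>L}|q_L|\,dz.$$

The last integral is $O(1/L)$, and $L^d\varepsilon^{1/32}=L^{-d}$. Hence, uniformly in $(s,y)\in I\times V$,

$$\mathbb E\|m*q_L\|_1\le CL^{-1/2}. \tag{14}$$

*All scales.* For $t\in J$ and small $\varepsilon$, put $s=t-\varepsilon$ and $R=L\varepsilon^{-2}$. Define $\nu_t^\varepsilon$ like $\nu_t$, with $\psi(X_s)$ in place of $\psi(X_t)$.

On $\{X_s\in V\}$, the companion started from $X_s$ at time $s$ is measurable with respect to $\mathcal F_s$ and $B$. So, given $\mathcal F_s$ and $B$, the law of $\Pi X_t$ is a translate of the $\varepsilon^2$-dilation of the measure $m$ attached to $(s,X_s)$. Jensen's inequality and (14) yield

$$\mathbb E\|\nu_t^\varepsilon*q_R\|_1\le CL^{-1/2}.$$

Furthermore, since $\mathbb E|X_t-X_s|^2\le C\varepsilon$,

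$$\mathbb E\|\nu_t-\nu_t^\varepsilon\|_{TV}\le\mathbb E|\psi(X_t)-\psi(X_s)|\le C\varepsilon^{1/2}+\mathbb P(0<\rho_s\le\varepsilon^{1/4})+\mathbb P(0<\rho_t\le\varepsilon^{1/4}).$$

By Lemma 1(1), for all large $R$,

$$\int_J\mathbb E\|\nu_t*q_R\|_1\,dt\le C\big(L^{-1/2}+\varepsilon^{1/4}\big)\le CR^{-1/C}.$$

Take $R=2^j$ and sum over $j$. For almost every $t\in J$, the sequence $\nu_t*g_{2^j}$ is almost surely Cauchy in $L^1$. It converges to $\nu_t$ in the sense of distributions, so $\nu_t$ has a density. ∎

Define

$$\tau=\inf\{t\ge0:(t,X_t)\in G\},\qquad \tau_\Gamma=\inf\{t\ge0:X_t\in\Gamma\}.$$

Before $\tau_\Gamma$, equation (1) has Lipschitz coefficients. Hence $\tau_\Gamma$ and the path up to $\tau_\Gamma$ are functions of $B$. We have arrived at the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $x\in\bar{\mathcal D}$ and $t>0$.

1. Almost surely, $\mathbb P(X_t\in\cdot\,,\ \tau<t\mid B)$ is absolutely continuous with respect to $\mu$.
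2. The expected mass of the $\mu$-singular part of $K_t$ is at most $Ce^{-t/C}$, with $C$ independent of $x$ and $t$.
3. Suppose that $G\supset[0,\infty)\times(\Gamma\setminus\mathcal N)$ for a set $\mathcal N$ of zero surface measure. Then, almost surely, $K_t$ is a point mass on $\{t\le\tau_\Gamma\}$ and is absolutely continuous with respect to $\mu$ on $\{t>\tau_\Gamma\}$. The hypothesis holds if the Gauss curvature is nonzero almost everywhere, and in particular if $\Gamma$ is real analytic.

*Proof.* Since $G$ is relatively open, Lemma 1(2) shows that $\{\tau<t\}$ coincides almost surely with $\{\int_0^t1_G(s,X_s)ds>0\}$. The first claim follows from Proposition 1 and Lemma 5.

For the second claim it suffices to bound $\mathbb P(\tau\ge t)$. The open set $\Gamma_*$ meets every component of $\Gamma$, because it contains the points of that component farthest from the origin. By (4), for large $\Lambda$ the drift of $e^{\Lambda\rho_t}$ is at least $1$ while $\rho_t<r_0$. So the expected time to reach the compact set $\{\rho\ge r_0\}$ is bounded, uniformly in the starting point and time.

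The probability that Brownian motion leaves $\mathcal D$ through $\Gamma_*$ within one time unit is a positive continuous function of the starting point in $\mathcal D$. It is thus bounded below on $\{\rho\ge r_0\}$. By Girsanov's theorem and the Cauchy–Schwarz inequality, the same is true for $X$. The Markov property now gives $\mathbb P(\tau\ge t)\le Ce^{-t/C}$.

Under the hypothesis of the third claim, parts 2 and 3 of Lemma 1 give $\tau=\tau_\Gamma$ almost surely, and the first claim applies. If $\Gamma$ is analytic, the Gauss curvature is analytic and vanishes identically on no component. Its zero set is then null. ∎

### 4.2 The planar case

In the plane, two straight walls can together do the work of a curved one. Without drift there is no further mechanism.

**Theorem 3.** Let Assumption 1 hold with $d=2$, let $b=0$, and fix $x\in\bar{\mathcal D}$ and $t>0$. Let $\mathcal E$ be the event that $X$ visits two wall points with non-parallel normals during $[0,t)$. Almost surely, $K_t^{\mathcal E}$ is the absolutely continuous part of $K_t$ with respect to $\mu$, and $K_t^{\mathcal E^c}$ is its singular part. The singular part is carried by a straight line.

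*Proof. The singular part.* On $\{t\le\tau_\Gamma\}$, $K_t$ is a point mass. On $\{\tau_\Gamma<t\}$, let $e=n(X_{\tau_\Gamma})$, which is a function of $B$. By (1), $dX-dB$ vanishes in $\mathcal D$ and is normal on $\Gamma$. Hence $X_t$ lies on the line $x+B_t+\mathbb Re$ on the event $\mathcal E^c$.

Only countably many lines of direction $e$ have positive $\mu$-measure. Given $\mathcal F_{\tau_\Gamma}$, the variable $B_t$ is a nondegenerate Gaussian. The line is therefore almost surely $\mu$-null.

*The closure of $\Gamma_*$.* Here $G=[0,\infty)\times\Gamma_*$. We claim that $\tau$ is almost surely the hitting time of $\overline{\Gamma_*}$. By the strong Markov property, it suffices to show that $\tau=0$ almost surely when $X_0=y\in\overline{\Gamma_*}\setminus\Gamma_*$.

Choose $y'\in\Gamma_*$ at a small arclength distance $\ell$ from $y$. Let $z_u$ be the arclength coordinate of $P_u$, with origin $y'$ and $z_0=\ell$. Stop at the first time $T$ when $z\in\{0,\sqrt\ell\}$ or $\rho=r_0$. The process $z$ has bounded drift, and

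$$d\langle z\rangle_u=(1-\rho_u\kappa(P_u))^{-2}du,\qquad \langle z,\rho\rangle=0.$$

For small $\ell$, the drift of $z\log(1/z)$ is at most $-1/(Cz)$. Localizing away from $z=0$, we obtain

$$\mathbb ET\le\mathbb E\int_0^T\frac{du}{z_u}\le C\ell\log(1/\ell).$$

Since $\mathbb Ez_T\le\ell+C\,\mathbb ET$ and $\mathbb E\rho_T\le C\,\mathbb ET$, the probability that $z_T=\sqrt\ell$ or $\rho_T=r_0$ tends to zero with $\ell$.

The function $\arctan(\rho/z)$ is harmonic and vanishes on $\{\rho=0\}$. Its derivatives of order $j=1,2$ are $O((z^2+\rho^2)^{-j/2})$. Its drift along $(z_u,\rho_u)$ is thus at most $C/z_u$, and Fatou's lemma gives

$$\mathbb P(z_T=0,\ \rho_T>0)\le C\ell\log(1/\ell).$$

So $\mathbb P(X_T=y')\to1$ and $\mathbb ET\to0$ as $y'\to y$. This proves the claim.

*Two straight walls.* By Theorem 2, it remains to show that $\mathcal E\cap\{\tau\ge t\}$ is diffuse at $t$. On this event, every wall point visited before $t$ lies in one of the countably many open straight segments that make up $\Gamma\setminus\overline{\Gamma_*}$.

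Let $T_1<t$ be the infimum of the wall times at which the normal is not parallel to $e$. The normal is locally constant on the segments. Hence $X_{T_1}$ lies in a segment $J'$ whose normal is not parallel to $e$, and there is a last wall time $T_0<T_1$. The point $X_{T_0}$ lies in a segment $J$ with normal $n_J=\pm e$.

We can therefore choose rationals $0\le q<q'<T_1$, and a disc $O$ with rational center and radius in which $\mathcal D$ coincides with a half-plane bounded by the line of $J$, such that $q\le T_0<q'$ and the following event $\mathcal E'\in\mathcal F_{q'}$ occurs:

- all normals visited up to time $q'$ equal $\pm n_J$;
- during $[q,q']$ the path stays in $O$ and meets $\Gamma$;
- $X_{q'}\in\mathcal D$.

There are countably many choices of $(q,q',O,J,J')$, so we fix one.

From time $q$ until $X$ leaves $O$, the distance $R_u$ from $X_u$ to the line of $J$ solves the half-line equation of Section 1.2, driven by $-n_J\cdot B$. On an extension of the probability space, continue $R$ as a solution past the exit time. By joint uniqueness in law [3], given $\mathcal F_q$, the later tangential increments of $B$ are independent of $R$ and its driving noise. Formula (2) has no singular part on $(0,\infty)$. Thus the law of $(B,R_{q'})$ restricted to $\mathcal E'$ is absolutely continuous with respect to $\mathbb W\otimes\mathrm{Leb}$. Also, on $\mathcal E'$ the coordinate of $X_{q'}$ along $J$ is that of $x+B_{q'}$.

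For $s>q'$, let $\mathcal E_s'$ be the part of $\mathcal E'$ on which $X_s\in J'$ and the path meets $\Gamma$ only in $J'$ during $[q',s]$. On this event, the coordinate of $X_s$ along $J'$ is that of $X_{q'}+B_s-B_{q'}$. It is an affine function of $R_{q'}$ with a $B$-measurable intercept. The slope is nonzero because $J$ and $J'$ are not parallel. So $\mathcal E_s'$ is diffuse at $s$.

By Lemma 1(2) applied near $T_1$, for a suitable choice of $(q,q',O,J,J')$ the event $\mathcal E_s'$ occurs for a set of $s<t$ of positive measure. Lemma 5 completes the proof. ∎

**Remark 1.** In [1], an admissible control $u$ and a possibly path-dependent mean-field drift $\beta$ define a measure $\mathbb P^u$ that is equivalent to the driftless one on $[0,t]$. Under $\mathbb P^u$, the reference process $B=B^u+\int\beta\,ds$ is the pedestrian's intended displacement, before the walls act on it. Absolute continuity and singularity depend only on null sets. Hence parts 1 and 3 of Theorem 2, with $G=[0,\infty)\times\Gamma_*$, and Theorem 3 hold under every such $\mathbb P^u$ for the law of $X_t$ given the intended displacement on $[0,t]$.

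### 4.3 Microscopic interpretation of the conditional law

The measure $K_t=K_t(B)$ describes a large group whose members follow the same given drift and receive almost the same noise. No conditional independence has to be assumed.

**Proposition 2.** Let $B,W^1,\dots,W^N$ be independent Brownian motions in a common filtration, and let $0<c<1$. Let $X^1,\dots,X^N$ be any adapted solutions of (1) from $x$, where $X^i$ is driven by $B^i=\sqrt c\,B+\sqrt{1-c}\,W^i$. For every $t>0$ and bounded Borel $f$,

$$\frac1N\sum_{i=1}^Nf(X_t^i)\longrightarrow\int f\,dK_t\quad\text{in }L^2$$

as $N\to\infty$ and $c\uparrow1$, at any relative rate.

*Proof.* Let $f_j(B)$ be the chaos components of $\int f\,dK_t$, and put $e_j=\mathbb Ef_j(B)^2$. Iterating the representation in (W3) gives, for every $M$, the orthogonal decomposition

$$f(X_t^i)=\sum_{j<M}f_j(B^i)+R_M^i.$$

Here $R_M^i$ is an $M$-fold iterated Itô integral against $B^i$ with a random integrand, and $\mathbb E(R_M^i)^2\le\|f\|_\infty^2$.

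For $i\ne l$, each application of the Itô isometry contributes a factor $c$. Hence $\mathbb E[f(X_t^i)f(X_t^l)]$ differs from $\sum_{j<M}c^je_j$ by at most $c^M\|f\|_\infty^2$, and so it equals $\sum_jc^je_j$. In the same way, $\mathbb E[f(X_t^i)\int f\,dK_t]=\sum_jc^{j/2}e_j$. Expanding the square,

$$\mathbb E\Big|\frac1N\sum_if(X_t^i)-\int f\,dK_t\Big|^2\le\frac{\|f\|_\infty^2}N+\sum_j(1-c^{j/2})^2e_j.$$

The right side tends to zero by dominated convergence. ∎

With instantaneous normal reflection the conditional law is a point mass, and the same computation shows that the limiting group occupies a single point.

## 5 Examples

We use the feedback laws of [1] as prescribed drifts. Their optimality plays no role. The mean-field equations below are well posed by [1, Thm. 1].

### 5.1 A round room

Let $\mathcal D$ be a ball of radius $R$, and let $b(t,x)=-\sigma(x)(x-\mathbb E[X_t])$, so that pedestrians steer toward the mean position. Then $v=0$ and $S=\pi/R$. By Theorem 2(3), $K_t$ has a density on $\{t>\tau_\Gamma\}$, for every $\gamma>0$ and in every dimension $d\ge2$.

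The limit in Theorem 1 is isotropic in the tangent space:

$$\varphi_{s,y}(k)=\exp\bigg(-\frac{\Gamma_{\!E}(3/4)}{\gamma\,\Gamma_{\!E}(1/4)}\sqrt{\frac{|\pi(y)k|}{R}}\bigg).$$

A short time $\varepsilon$ after the first contact, the typical spread along the wall is thus of order $\varepsilon^2/(\gamma^2R)$.

### 5.2 Unidirectional motion in a corridor

Let $\mathcal D$ be a smooth convex planar domain bounded by two horizontal segments and two end caps. Assume that the caps have nonzero curvature except at their endpoints. Start in the interior, fix a target $x^*$, and take

$$b_{\mathcal D}(t,x)=\frac{x^*-x}{c_f+h(x_2-\mathbb E[X_{t,2}])},\qquad b_\Gamma=\frac{\pi b_{\mathcal D}}{c_\Gamma},\qquad c_f,\,c_\Gamma>0.$$

Here $h(z)$ is $0$ or one of the congestion penalties $|z|$ and $1/|z|$ of [1]. In each case $1/(c_f+h)$ is bounded and Lipschitz, so Assumption 2 holds. The slip is

$$v=(1-1/c_\Gamma)\,\pi b_{\mathcal D}.$$

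Suppose that $c_\Gamma\ne1$. The mean $\mathbb E[X_{t,2}]$ lies strictly between the walls, since $X_t\in\mathcal D$ with positive probability. So $v\ne0$ on the straight walls, except where $x_1=x_1^*$. Theorem 2(3) applies, and $K_t$ has a density after the first contact with any wall.

Suppose instead that $c_\Gamma=1$ and $h=0$. Then $\tau$ is the first visit to an open cap. Until that time,

$$dX_{t,1}=c_f^{-1}(x_1^*-X_{t,1})\,dt+dB_{t,1},$$

so $K_t^{\{\tau\ge t\}}$ is carried by a vertical line determined by $B$. This line is $\mu$-null, and the event $\{\tau<t\}$ in Theorem 2(1) cannot be enlarged.

The parameter $c_\Gamma$ is used in [1] to shape the speed profile. For $h=0$, it also decides whether a group in the straight part of the corridor stays abreast or spreads over an area.

## 6 Conclusion and discussion

The randomness missing from (1) enters only through the times at which the wall is left. We have shown that curvature and slip transfer it to all directions when the rank condition in (3) holds. The transfer takes place on the scale $t^2$, through an explicit stable law on which the driving noise has asymptotically no influence.

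Several questions remain. Our statements hold almost surely at each fixed time, and we have not studied exceptional times or the regularity of the density. The rank condition is sufficient but not necessary, as Theorem 3 shows. For $b=0$ and $d\ge3$, we expect the absolutely continuous part to come exactly from the paths whose visited normals span $\mathbb R^d$. We have not proved this, and conical pieces of wall seem to require a higher-order version of Theorem 1.

Finally, the mean field in this paper is the unconditional law, as in [1]. A crowd that reacts to $K_t$ itself has a drift depending on the past of $B$, and the time reversal in Lemma 5 does not cover that case.
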